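# A Dichotomy for Iterative Local Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative local backbones are found by a sequence of inferences, each of which inspects at most $k$ constraints. We study the complexity of minimizing $k$ for every finite constraint language over a finite domain. An inference deletes a value of a variable or, in a second model, a tuple of a constraint.

For refutations, the dividing line is bounded width. If the language has bounded width, then single constraints and cycles are the only inferences needed. The optimal $k$ is then computable in polynomial time for tuple deletion, and for value deletion up to arity three. For value deletion with larger arity $r$, it can be approximated within a factor $\lfloor r/2\rfloor$. For every other language, approximating the optimum within any computable function is W[1]-hard, even if implied constraints of bounded arity may be recorded.

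We also show that, for each language, deciding whether a given value can be deleted is either polynomial-time solvable or W[1]-hard. For a given tuple, and languages containing two trivial relations, the dividing line is a majority polymorphism.

## 1 Introduction

A *backbone* of a formula is a variable on which all solutions agree. De Haan, Kanj and Szeider [18] call it a *$k$-backbone* if some $k$ clauses already force its value. They call it an *iterative $k$-backbone* if it is reached by repeatedly fixing $k$-backbones. The least such $k$, the *iterative order*, measures the hardest step in the easiest derivation.

They show that iterative $k$-backbones can be found in polynomial time for Krom and definite Horn formulas, while the problem is W[1]-hard for Horn formulas. They note with surprise that iteration can lower the complexity, and they propose studying implied clauses with more than one literal. Two questions follow. For which kinds of constraints can iterated local inference be optimized efficiently? And what makes this possible when even one step is hard to optimize?

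**Optimizing Local Inference.** Fix a finite constraint language $\Gamma$. In *value inference*, a step uses at most $k$ constraints to delete a value of a variable. On satisfiable CNF formulas this is the process of [18]. In *tuple inference*, a step deletes a tuple of a constraint. This enforces $k$-wise consistency [17].

We write $\mathrm{ord}_v(I)$ and $\mathrm{ord}_t(I)$ for the least $k$ with which these processes refute an instance $I$. Refutations include backbones established by contradiction, where one assumes the opposite value. For backbones established directly, we consider the following problem and its analogue Tuple-Deletion$[\Gamma]$.

> Value-Deletion$[\Gamma]$
>
> *Instance:* An instance $I$ over $\Gamma$, a variable $x$, a value $a$, and an integer $k\ge1$.
>
> *Parameter:* $k$.
>
> *Question:* Can $a$ be deleted from $x$ by steps of size at most $k$?

**Results.** Table 1 shows the main result.

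| $\Gamma$, of arity at most $r$ | $\mathrm{ord}_t$ | $\mathrm{ord}_v$ |
|---|---|---|
| bounded width, $r\le3$ | P (Thm 2) | P (Thm 2) |
| bounded width, $r\ge4$ | P (Thm 2) | factor $\lfloor r/2\rfloor$ in P (Thm 2); exact value W[1]-hard for some $\Gamma$ (Prop 1) |
| unbounded width | inapproximable (Cor 1) | inapproximable (Cor 1) |

*Table 1: The order of refutations. "Inapproximable" means that separating order at most $k$ from order above $g(k)$ is W[1]-hard for every computable $g$.*

The algorithms rest on a structural fact. Under bounded width, every refutation can be replaced by one that uses only single constraints and cycles contained in the original steps (Theorem 1).

The hardness result allows much stronger inference. Its yes-instances contain a small unsatisfiable subset, while its no-instances resist all local reasoning with implied constraints on up to $g(k)$ variables (Theorem 3). Thus recording binary or longer implied clauses does not make the order of a backbone approximable, even for satisfiable 3CNF formulas.

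For single deletions we prove two further dichotomies.

- Value-Deletion$[\Gamma]$ is in P or W[1]-hard for every $\Gamma$, according to a treewidth criterion (Theorem 4).
- Tuple-Deletion$[\Gamma]$ is in P if $\Gamma$ has a majority polymorphism. Otherwise it is W[1]-hard, provided that $\Gamma$ contains two relations preserved by all operations (Theorems 5 and 6).

**Related Work.** Finding a small unsatisfiable subset of a CNF formula is W[1]-complete [15]. It remains hard for Horn formulas [18], and Schaefer's Boolean languages are treated in [19]. Derivations with small steps are used as explanations by Bogaerts, Gamba and Guns [9]. Berkholz [7] proves lower bounds for $k$-consistency when the language is part of the input. Alekhnovich and Razborov [1] base the hardness of finding short resolution proofs on W[P].

Bounded width was characterized by Barto and Kozik [4], and independently by Bulatov. Kozik [21] proved that cycles of unrestricted length suffice for such languages. Theorem 1 localizes his theorem, using the unfolding of derivations due to Feder and Vardi [13]. The shortening of closed walks extends the argument for Krom formulas in [18].

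On the hardness side, parameterized minimum distance and nearest codeword are hard to approximate within constant factors [8, 20]. We need sparse equations, an arbitrary gap, and expansion in the no-case, so we give a direct construction. Creating parameterized gaps from pseudorandom objects goes back to Lin [23]. Our Lemma 4 draws on subspace-evasive sets [12] and bootstrap percolation [10].

## 2 Preliminaries

### 2.1 Constraints, Local Inference and Bounded Width

A *language* $\Gamma$ is a finite set of relations of positive arity on a finite set $D$. Throughout, $r\ge2$ bounds the arities. A *constraint* $c$ applies a relation to variables, which may repeat. A *tuple* of $c$ is an assignment to $\mathrm{Var}(c)$ that satisfies $c$. An *instance* is a finite set of constraints.

In *value inference*, each variable $x$ has a list $L(x)$, initially $D$. A *step* chooses $J\subseteq I$ and $x\in\mathrm{Var}(J)$. It deletes $a$ from $L(x)$ if $J$ has no solution with $x=a$ that respects the lists. Its *size* is $|J|$. We call $J$ *full* if no step with $J$ deletes anything.

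In *tuple inference*, each constraint has a list, initially all its tuples. A step with $J$ deletes a tuple of some $c\in J$ if that tuple extends to no list-respecting solution of $J$.

A *refutation* is a sequence of steps after which some list is empty. Once a list is empty, steps of size two can delete everything. The case $k=1$ is solved by trying all steps. Our algorithms therefore assume $k\ge2$ and stop at an empty list.

Lists are *stable* under a set of steps if none of these steps deletes anything. Entries of stable lists survive those steps when we start from larger lists. Hence exhaustive deletion yields the unique largest stable lists.

A *$g$-local derivation* is a sequence of constraints, with arbitrary relations, on at most $g$ variables of $I$ each. Every member must be implied by at most $g$ constraints taken from $I$ or from earlier in the sequence. It is a refutation if its last member is unsatisfiable. Value and tuple inference with steps of size at most $k$ are $(r+1)k$-local. The language $\Gamma$ has *bounded width* if, for some constant $g$, all its unsatisfiable instances have $g$-local refutations. This agrees with the usual definition [2, 13].

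A *walk* is a sequence $x_0,c_1,x_1,\dots,c_\ell,x_\ell$ in which $x_{i-1}$ and $x_i$ are distinct variables of $c_i$. It *carries* $a_0$ to $a_\ell$ if there are values $a_1,\dots,a_{\ell-1}$ such that each $c_i$ has a list-respecting tuple with $x_{i-1}=a_{i-1}$ and $x_i=a_i$. A *cycle* is a walk with $\ell\ge2$ and $x_\ell=x_0$. It is *simple* if $x_0,\dots,x_{\ell-1}$ are distinct. A *cycle step* deletes $a$ from $L(x_0)$ if the cycle does not carry $a$ to $a$. An *arc step* is a value step of size one.

A relation is *pp-definable* if it can be defined using $\Gamma$, equality, conjunction and existential quantification. A *polymorphism* is an operation that preserves all relations of $\Gamma$. A *majority* operation satisfies $f(b,a,a)=f(a,b,a)=f(a,a,b)=a$. A *core* of $\Gamma$ is its restriction to a smallest set $D_0$ onto which some unary polymorphism retracts $D$. All unary polymorphisms of a core are automorphisms.

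We use the following known results.

**Fact 1** (Kozik [21, Corollary 3.1 and Section 5.1]). *An instance over a language of bounded width is satisfiable if it has nonempty lists that are stable under all arc and cycle steps.*

**Fact 2** ([22]; see also [5]). *Let $\Gamma$ have bounded width. Then so does every language on $D^j$ whose relations, read as relations on $D$, are pp-definable from $\Gamma$.*

**Fact 3** ([4] and [24, Lemmas 4.5 and 4.10–4.12]). *Let $\Gamma$ have unbounded width, and let $D_0$ be the domain of a core. There are a set $B\subseteq D_0$, a nontrivial finite abelian group $M$ and a surjection $\phi:B\to M$ such that*
$$\{\bar a\in B^4:\phi(a_1)+\phi(a_2)=\phi(a_3)+\phi(a_4)\}$$
*is pp-definable from the core together with constants.*

### 2.2 Parameterized Complexity

An *fpt-reduction* runs in time $f(k)n^{O(1)}$ and produces a parameter at most $f(k)$, for a computable $f$. All our reductions are deterministic. In Multicolored-Clique we are given a graph $H$ with vertex classes $V_1,\dots,V_\kappa$, and we seek a clique with one vertex in each class. The problem is W[1]-hard with parameter $\kappa$ [14].

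**Fact 4** (Grohe [16]). *Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. The following problem is W[1]-hard with parameter $|F|$. Given $F\in\mathcal G$ and a graph $H$ with vertex classes $(V_y)_{y\in V(F)}$, choose one vertex from each class so that adjacent vertices of $F$ receive adjacent vertices.*

## 3 Iterative Order for Languages of Bounded Width

We begin by showing that only simple cycles need to be checked.

**Lemma 1.** *Lists that are stable under the simple cycle steps of an instance are stable under all its cycle steps.*

*Proof.* Use induction on $\ell$. A cycle that is not simple has $x_i=x_j$ for some $0\le i<j<\ell$. Cutting out the part between these positions leaves a shorter cycle at $x_0$. This carries any $a\in L(x_0)$ to itself, passing through some $b\in L(x_i)$. The part cut out is also a shorter cycle, so it carries $b$ to itself and can be reinserted. ∎

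**Theorem 1.** *Let $\Gamma$ have bounded width, let $I$ be an instance over $\Gamma$, and let $\mathcal F$ be any family of subsets of $I$. Value steps with members of $\mathcal F$ refute $I$ if and only if arc steps and simple cycle steps contained in members of $\mathcal F$ refute $I$.*

*Proof.* ($\Leftarrow$) Such a deletion is also justified by the member that contains the step.

($\Rightarrow$) Suppose that the arc and simple cycle steps end with nonempty lists $L$. Let $L_0,L_1,\dots$ be the lists in a refutation by steps from $\mathcal F$.

For each $i$ and $x$ we build an instance $T_{i,x}$ with a root variable, such that every solution gives the root a value in $L_i(x)$. The instance $T_{0,x}$ is a single unconstrained copy of $x$. Suppose step $i+1$ uses $J$ to delete a value of $x$. Take a fresh copy of $J$, and identify each of its variables $y$ with the root of a fresh copy of $T_{i,y}$. Rooted at $x$, this is $T_{i+1,x}$. The other instances stay unchanged. At the end we obtain an unsatisfiable instance $T$ over $\Gamma$.

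Call the copies of members of $\mathcal F$ in $T$ *blocks*. The incidence graph between blocks and variables is a tree. Every simple cycle of $T$ lies in one block. Otherwise two cyclically consecutive constraints would lie in different blocks, and the rest of the cycle would connect these blocks while avoiding the variable between them.

Give every copy of a variable $x$ the list $L(x)$. Each arc step and simple cycle step of $T$ is a copy of one contained in a member of $\mathcal F$, so it deletes nothing. By Lemma 1 and Fact 1, $T$ is satisfiable, a contradiction. ∎

Define the *cost* of a cycle to be $\ell-1$ if $c_1=c_\ell$, and $\ell$ otherwise. The cost bounds the size of the corresponding step.

**Lemma 2.** *(a) A value deleted by a simple cycle in $J$ is also deleted by a cycle of cost at most $\lfloor r/2\rfloor\,|J|$.*

*(b) Among the cycles deleting a given value, one of minimum cost, or of minimum $\ell$, can be found in polynomial time.*

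*Proof.* (a) While $\ell\ge3$ and $c_i=c_{i+1}$ for some $i<\ell$, omit $x_i$ and merge the two occurrences. Whatever the shorter cycle carries, the longer one carries too, so the value is still deleted.

If we reach $\ell=2$, the cost is the number of distinct constraints. Otherwise, count $c_1$ and $c_\ell$ as one occurrence if they are equal. Different occurrences of a constraint then use disjoint sets of at least two of its variables. Hence it has at most $\lfloor r/2\rfloor$ occurrences.

(b) Let the value be $a$ at $x$. Consider states $(y,S)$, where $S\subseteq D$ is the set of values to which a walk from $x$ to $y$ carries $a$. Appending a constraint and one of its variables determines the next state. We seek a shortest path from $(x,\{a\})$ to some $(x,S)$ with $a\notin S$. There are $2^{|D|}|\mathrm{Var}(I)|$ states. For the cost, try all choices of the first and last constraints. ∎

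**Theorem 2.** *Let $\Gamma$ have bounded width. For an unsatisfiable instance $I$ one can compute in polynomial time*

1. *a tuple refutation with steps of size at most $\mathrm{ord}_t(I)$, and*
2. *a value refutation with steps of size at most $\lfloor r/2\rfloor\,\mathrm{ord}_v(I)$.*

*In particular, $\mathrm{ord}_t$ is computable in polynomial time, and so is $\mathrm{ord}_v$ when $r\le3$.*

*Proof.* For (2), try $k=1,2,\dots$ in turn. Exhaustively apply arc steps and cycle steps of cost at most $k$. This takes polynomial time by Lemma 2(b). By Theorem 1 and Lemma 2(a), it succeeds for some $k\le\lfloor r/2\rfloor\,\mathrm{ord}_v(I)$, and $\mathrm{ord}_v(I)\le|I|$.

For (1), form the *dual instance* $I^*$ over $D^r$. Its variables are the constraints of $I$, with scopes padded to length $r$ by repetition. A unary constraint restricts each dual variable to its tuples. For each pair of dual variables, a binary constraint requires agreement on shared variables. By Fact 2, the resulting fixed language has bounded width. After the unary constraints have been applied, tuple steps with $J$ are exactly value steps with $J^*$.

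For $k\ge2$, apply to $I^*$ all arc steps and all cycle steps with $\ell\le k$. Each involves at most $k$ dual variables, so it is a tuple step of size at most $k$. Conversely, a simple cycle in $J^*$ has $\ell\le|J|$. Apply Theorem 1 with $\mathcal F=\{J^*:|J|\le k\}$. It shows that the procedure succeeds exactly when $\mathrm{ord}_t(I)\le k$. ∎

The bound $r\le3$ for exact value inference is best possible. To show this we use a row-and-column encoding of cliques, which is needed again in Section 5. Let
$$E=\{(a,a,b,b):a,b\in D\}.$$

Let $(H,\kappa)$ be an instance of Multicolored-Clique with $\kappa\ge2$. For each cell $(i,j)\in[\kappa]^2$, consider all $u\in V_i$ and $v\in V_j$ that are equal if $i=j$ and adjacent otherwise. For each such choice, the instance $\Lambda$ contains
$$E(p_{i,u,j-1},\,p_{i,u,j},\,q_{j,v,i-1},\,q_{j,v,i}).$$
Here $p_{i,u,0}=p_{i-1}$ and $p_{i,u,\kappa}=p_i$ for all $u$, and likewise for the $q$-variables. Each constraint consists of a $p$-edge and a $q$-edge. A subset of $\Lambda$ is *linking* if its edges connect $p_0$ to $p_\kappa$ and $q_0$ to $q_\kappa$.

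**Lemma 3.** *There is a linking set of size at most $\kappa^2$ if and only if $H$ has a multicolored clique.*

*Proof.* ($\Leftarrow$) In each cell take the constraint given by the clique.

($\Rightarrow$) Each of the two paths needs an edge from every cell. So the set has exactly one constraint per cell, and all of them lie on both paths. The cells of row $i$ therefore share a vertex $u_i$, and those of column $j$ share a vertex $v_j$. The diagonal gives $u_i=v_i$, and the other cells give adjacency. ∎

**Proposition 1.** *For the Boolean language $\{E,\ne\}$, which has bounded width, deciding $\mathrm{ord}_v(I)\le k$ is W[1]-hard.*

*Proof.* In $\Lambda$, identify $p_\kappa$ with $q_0$ and add $p_0\ne q_\kappa$. Solutions of any subset are closed under complementation, so the first deletion requires an unsatisfiable subset. A subset is unsatisfiable exactly when it contains the disequality and a linking set. Take $k=\kappa^2+1$. ∎

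## 4 Iterative Order for Languages of Unbounded Width

We will turn a graph into a sparse system of linear equations. A clique gives a small inconsistent subsystem. Without a clique, every small subsystem has many variables that occur only once.

The first lemma supplies the required expansion. Given vectors $v_1,\dots,v_K$, two distinct matrices $Y,Z$ *collide at position $c$* if $v_c^{\mathsf T}Y=v_c^{\mathsf T}Z$. Fixing the value of one suitable polynomial makes collisions rare in all small sets. It is essential that $K$ does not depend on the size bound $G$.

**Lemma 4.** *From $d\ge2$ and a rational $\varepsilon\in(0,1)$ one can compute $K\ge3/\varepsilon$ with the following property. For any $G$ one can compute $v_1,\dots,v_K\in\mathbb Z^d$, an integer polynomial $h$ in the entries of a $d\times3dK$ matrix, and an integer $Q_0$ such that*
$$\sum_{c=1}^K\bigl(|S|-|\{v_c^{\mathsf T}Y:Y\in S\}|\bigr)\le\varepsilon K|S|\tag{1}$$
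*for every prime $Q\ge Q_0$ and every set $S$ of at most $G$ such matrices over $\mathbb F_Q$ on which $h$ is constant.*

*Proof.* **Choice of $K$.** Put $\theta=\varepsilon/(48d^4)$ and $\beta=\theta^d/(2\cdot d!)$. Choose $q$ with $\Pr[\mathrm{Bin}(q,\beta)\ge d]\ge1/2$. Write
$$u=3d^2K,\qquad\tau=\frac1{8u},\qquad\Delta=\Bigl\lfloor\frac{\varepsilon K}{d}\Bigr\rfloor,\qquad\Delta'=\Bigl\lfloor\frac{\Delta}{2d}\Bigr\rfloor.$$
As $K\to\infty$ we have $\Delta'\tau\to\theta$. Hence $\Pr[\mathrm{Bin}(\Delta',\tau)\ge d]$ has a limit of at least $e^{-\theta}\theta^d/d!>\beta$. By search, find $K\ge3/\varepsilon$ such that
$$\Pr[\mathrm{Bin}(\Delta',\tau)\ge d]\ge\beta,\qquad\Delta\ge q,\qquad\Delta\ge2\tbinom q{d+1}(d+1)^4.$$

**Choice of the $v_c$ and $h$.** Say that $T$ *generates* $S$ if $S$ arises from $T$ by repeatedly adding a matrix that collides with matrices already present at $d$ or more distinct positions. We require the following for all $S$ with $|S|\le G$.

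- (P0) Any $d$ of the vectors $v_c$ are linearly independent.
- (P1) Collisions within $S$ occur at no more than $d|S|$ positions.
- (P2) If $h$ is constant on $S$ and $T$ generates $S$, then $|S|\le u|T|+1$.

First work over $\mathbb C$. Let $h$ be the general polynomial of degree $G$. Choose its coefficients and the entries of the $v_c$ algebraically independent over $\mathbb Q$. Then (P0) holds.

For (P1), choose a vector $z$ such that the vectors $Yz$, $Y\in S$, are distinct. Their entries generate a field of transcendence degree at most $d|S|$. A collision at $c$ gives a nontrivial linear equation for $v_c$ over this field. If collisions occur at $p$ positions, it follows that $Kd\le d|S|+Kd-p$.

For (P2), property (P0) shows that all entries of $S$ lie in the field generated by the entries of $T$ and of the $v_c$. This field has transcendence degree at most $u|T|$ over $\mathbb Q(v_1,\dots,v_K)$. By interpolation, constancy on $S$ imposes $|S|-1$ independent linear equations over this field on the coefficients of $h$. Their algebraic independence gives $|S|-1\le u|T|$.

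Properties (P0)–(P2) form a universal first-order formula in the language of rings, with the $v_c$ and the coefficients of $h$ as parameters. Effective quantifier elimination over $\mathbb C$ turns it into a Boolean combination of integer polynomial equations. It holds at an algebraically independent point. So it holds wherever none of the nonzero polynomials involved vanishes, and we can compute an integer point where it holds.

The resulting sentence is provable in the complete theory of algebraically closed fields of characteristic zero. Search for a proof. It uses finitely many axioms about the characteristic, which yields $Q_0$. For $Q\ge Q_0$ the sentence holds in the algebraic closure of $\mathbb F_Q$. Being universal, it holds in $\mathbb F_Q$.

**Common neighbors.** It suffices to show that every nonempty $S$ as in the lemma has a member that collides within $S$ at no more than $\varepsilon K$ positions. Removing such members one at a time then proves (1).

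Suppose that $S$ has no such member. By (P0), two matrices collide at fewer than $d$ positions. For each $Y\in S$ we can therefore greedily choose a set $N(Y)\subseteq S\setminus\{Y\}$ of size $\Delta$, together with pairwise distinct positions $p(Y,Z)$, $Z\in N(Y)$, such that $Y$ and $Z$ collide at $p(Y,Z)$.

We claim that for distinct $Y_0,\dots,Y_d$, the sets $N(Y_i)$ have fewer than $(d+1)^4$ common members. Suppose otherwise, and put $P_Z=\{p(Y_i,Z):0\le i\le d\}$ for each common member $Z$. A position lies in at most $d+1$ of these sets. By (P1), the $Y_i$ collide among themselves at no more than $d(d+1)$ positions. Discard the at most $d(d+1)^2$ matrices $Z$ for which $P_Z$ contains such a position.

Each remaining $P_Z$ has size $d+1$ and meets at most $(d+1)^2$ of the sets, itself included. So we can choose $y=d^2+d+1$ matrices $Z$ with disjoint sets $P_Z$. Together with the $Y_i$, they have collisions at $(d+1)y>d(d+1+y)$ positions. This contradicts (P1) and proves the claim.

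**Random generation.** Put each member of $S$ into $T$ independently with probability $\tau$. Let $\overline T$ be the largest subset of $S$ generated by $T$. By (P2) we have $|\overline T|\le2u|T|$, which also holds for $T=\emptyset$. Thus $\mathbb E|\overline T|\le|S|/4$.

Now fix $Y\in S$ and distinct $Y_1,\dots,Y_q\in N(Y)$. From the sets $N(Y_i)$, discard the matrices that lie in more than $d$ of them. By the claim and the choice of $K$, each set keeps at least $\Delta/2$ members. Any $j$ of the remaining sets cover at least $j\Delta/(2d)$ matrices. Hall's theorem gives disjoint sets $N_i\subseteq N(Y_i)$ of size $\Delta'$.

The events $|N_i\cap T|\ge d$ are independent, and each has probability at least $\beta$. The $i$-th event implies $Y_i\in\overline T$. With probability at least $1/2$, at least $d$ of them occur, and then $Y\in\overline T$. Hence $\mathbb E|\overline T|\ge|S|/2$, a contradiction. ∎

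The next lemma constructs the incidence structure of the linear system. Its *views* will become equations, and their *contacts* will become variables. A contact is *unique* in a set of views if it belongs to exactly one of them.

**Lemma 5.** *There are computable functions $b$ and $f$ with the following property. From an instance $(H,\kappa)$ of Multicolored-Clique with $\kappa\ge2$, and an integer $G$, one can construct a set of views in time $f(\kappa,G)|H|^{O(1)}$. Each view has between $3$ and $b=b(\kappa)$ contacts. Each view is a hub or a leaf, and some hubs are called anchors. Moreover:*

1. *If $H$ has a multicolored clique, there is a set of at most $b$ views with exactly one anchor, in which every contact that occurs belongs to exactly one hub and one leaf.*
2. *Otherwise, every set $Z$ of at most $G$ views has at least $|Z|$ unique contacts.*

*Proof.* Put $s=\binom\kappa2$. Apply Lemma 4 with $d=\kappa$ and $\varepsilon=1/(12s)$, and let $b=(s+1)K$. Let $n=|V(H)|$. Take the least prime $Q\ge Q_0$ with $Q^{\kappa^2K}\ge n$. By Bertrand's postulate, $Q^{\kappa^2K}\le f_0(\kappa,G)\,n$ for a computable $f_0$.

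An *array* is a $\kappa\times\kappa$ matrix with entries in $\mathbb F_Q^K$. Up to three arrays placed side by side are read as a $\kappa\times3\kappa K$ matrix over $\mathbb F_Q$, padded with zeros. Assign distinct arrays $X_a$ to the vertices $a$ of $H$.

Views have the following types.

- A *hub* of type $l\in[K]$ is an array $R$, with columns $R_1,\dots,R_\kappa$.
- A *leaf* of type $(i,j,c)$, where $i<j$ and $c\in[K]$, is a matrix $Y=[X_a\mid X_{a'}\mid C]$. Its *endpoints* $a\in V_i$ and $a'\in V_j$ are adjacent, and $C$ is any array.

The anchors are the hubs of type $1$. A contact consists of a hub type $l$, a leaf type $(i,j,c)$, and a value. Every view has one contact for each type of the opposite kind. The value is
$$(R_i^{\mathsf T},R_j^{\mathsf T},v_c^{\mathsf T}R)\ \text{ for a hub},\qquad v_l^{\mathsf T}Y\ \text{ for a leaf}.$$

Let $\sigma$ assign an element of $\mathbb F_Q$ to each type and to each class $V_i$. The *part* indexed by $\sigma$ keeps the views on which $h$ equals the element assigned to their type. For leaves it also requires $h(X_a)=\sigma(V_i)$ and $h(X_{a'})=\sigma(V_j)$. We output the disjoint union of all parts, with separate contacts for each part. There are $Q^{b+\kappa}\le Q^{\kappa^2K}$ parts, each with at most $bn^2Q^{\kappa^2K}$ views. This gives the time bound.

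(1) Let $a_1,\dots,a_\kappa$ be a clique. For each $l$, take the hub with columns $X_{a_i}^{\mathsf T}v_l$. For each $(i,j,c)$, take the leaf with endpoints $a_i,a_j$ whose array $C$ has columns $X_{a_1}v_c,\dots,X_{a_\kappa}v_c$. For any such hub and leaf, both $v_c^{\mathsf T}R$ and $v_l^{\mathsf T}C$ equal $(v_l^{\mathsf T}X_{a_m}v_c)_{m\in[\kappa]}$. The first two components of their values agree as well, so they share their contact. All these views lie in the part given by their own $h$-values and those of the $X_{a_i}$.

(2) It suffices to treat a nonempty set $Z$ inside one part. Let it have $A$ hubs, $A'$ leaves and $U$ unique contacts. Since $\varepsilon K\ge1$, it is enough to find a clique under the assumption $U<\varepsilon K(A+A')$.

An *incidence* is a view of $Z$ together with one of its contacts. It is *crowded* if another view of $Z$ of the same type has that contact. At any position, the number of matrices involved in collisions is at most twice the corresponding term of (1). Applying (1) to each type therefore gives at most $2\varepsilon sKA$ crowded hub incidences and at most $2\varepsilon KA'$ crowded leaf incidences.

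Leaf incidences that are neither crowded nor at a unique contact map injectively to hub incidences with the same contact. Thus $KA'-2\varepsilon KA'-U\le sKA$, and so $(1-3\varepsilon)A'\le(s+\varepsilon)A$. It follows that
$$A'\le2sA,\qquad A>0,\qquad U\le3\varepsilon sKA.$$

Let $\mu(a)$ count the leaves of $Z$ with endpoint $a$. Order the vertices with $\mu(a)>0$ in each class by nonincreasing $\mu$. Call $a$ *shadowed at $l$* if $X_a$ collides at $l$ with the array of an earlier vertex of its class. By (1), a prefix $P$ of the order has at most $\varepsilon K|P|$ shadowed pairs $(a,l)$. Sum this over the prefixes $\{a:\mu(a)\ge m\}$, $m\ge1$, and over all classes. Since $\sum_a\mu(a)=2A'$, at most $2\varepsilon KA'\le4\varepsilon sKA$ leaf incidences have an endpoint shadowed at the hub type of their contact.

Call a hub incidence *bad* if it is crowded, if its contact is unique, or if it shares its contact with one of the leaf incidences just counted. Uncrowded hub incidences have distinct contacts. The number of bad incidences is therefore at most
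$$(2+3+4)\,\varepsilon sKA<KA.$$

Some hub $R$, say of type $l$, thus has fewer than $K$ bad incidences. For every $i<j$ it has an incidence toward some type $(i,j,c)$ that is not bad. A leaf of $Z$ shares this contact. Its endpoint $a\in V_i$ satisfies $v_l^{\mathsf T}X_a=R_i^{\mathsf T}$ and is not shadowed at $l$. So $a$ is the first vertex in the order on $V_i$ that satisfies this equation. The same holds for the endpoint in $V_j$. The endpoint in each class is therefore the same for all pairs, and these endpoints form a clique. ∎

**Theorem 3.** *Let $\Gamma$ have unbounded width, and let $g$ be computable. Given an instance $I$ over $\Gamma$ and a parameter $k$, it is W[1]-hard to distinguish the following cases.*

- *Yes: $I$ has an unsatisfiable subset of at most $k$ constraints.*
- *No: $I$ has no $g(k)$-local refutation.*

*Proof.* Take $B$, $M$ and $\phi$ from Fact 3, and fix a nonzero $\gamma\in M$. Apply Lemma 5, with $G$ chosen below. Introduce a variable $x_e$ for each contact $e$. A view $z$ requires its variables to lie in $B$ and to satisfy
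$$\sum_{e\text{ a contact of }z}\phi(x_e)=\begin{cases}\gamma&\text{if $z$ is an anchor,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

Using partial sums, Fact 3 gives a pp-definition of this requirement over the core with constants. Replace each constant $a$ by a variable $y_a$ shared by all views, and remove equalities by identifying variables. Since (2) has at least three terms, any two of its variables can take all pairs of values in $B$. Hence no two of the variables $x_e$ and $y_a$ are identified. We obtain an instance $I_z$ over $\Gamma$ whose remaining variables are private to $z$.

Let $I_0$ contain $R(y_{a_1},\dots,y_{a_j})$ for every $R\in\Gamma$ and every $\bar a\in R\cap D_0^j$. Let $I$ be the union of $I_0$ and all $I_z$. Each $I_z$ has $O(b)$ constraints. So we can compute from $\kappa$ alone a bound $k$ on the size of $I_0$ together with any $b$ of the $I_z$. Write $g=g(k)$, assume $g\ge1$, and choose $G=g^2b$.

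*Suppose that $H$ has a clique.* Let $Z$ be the set from Lemma 5(1), and assume that $I_0\cup\bigcup_{z\in Z}I_z$ has a solution. Retract it to $D_0$. Its values on the $y_a$ then define an automorphism of the core. Applying the inverse gives a solution with $y_a=a$ for all $a$, which satisfies (2) for all $z\in Z$. Subtracting the leaf equations from the hub equations gives $0=\gamma$. So the subset is unsatisfiable.

*Suppose that $H$ has no clique.* We use the width argument of Ben-Sasson and Wigderson [6]. For a set $Z$ of views, let $\mathrm{Sol}(Z)$ consist of the assignments to $\mathrm{Var}(I)$ that satisfy all $I_z$ with $z\in Z$, have $y_a=a$ for all $a$, and have $x_e\in B$ for all $e$. For a constraint $C$, let $\nu(C)$ be the least $|Z|$ such that $C$ holds throughout $\mathrm{Sol}(Z)$. Constraints of $I$ have $\nu\le1$. The measure of a consequence is at most the sum of the measures of its premises.

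We claim that
$$\nu(C)\le G\quad\text{implies}\quad\nu(C)\le b\,|\mathrm{Var}(C)|.\tag{3}$$
Let $Z$ attain the minimum. By Lemma 5(2), at least $|Z|/b$ of its views have a unique contact. If $|Z|>b\,|\mathrm{Var}(C)|$, then some view $z\in Z$ has a unique contact $e$ such that neither $x_e$ nor any private variable of $I_z$ occurs in $C$. By minimality, some assignment in $\mathrm{Sol}(Z\setminus\{z\})$ violates $C$. Change $x_e$ to satisfy the equation of $z$, and then change the private variables to satisfy $I_z$. The result lies in $\mathrm{Sol}(Z)$ and still violates $C$. This contradiction proves (3).

By induction, every member of a $g$-local derivation has $\nu\le gb$. Indeed, its premises give $\nu\le g^2b=G$, and then (3) applies. If some member were unsatisfiable, the false constraint on no variables would have $\nu\le G$, and hence $\nu=0$ by (3). This is impossible because $\mathrm{Sol}(\emptyset)\ne\emptyset$. ∎

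**Corollary 1.** *Let $g$ be computable.*

1. *For every language of unbounded width, separating order at most $k$ from order above $g(k)$ is W[1]-hard, for both $\mathrm{ord}_v$ and $\mathrm{ord}_t$.*
2. *For a satisfiable 3CNF formula and a variable $x$, it is W[1]-hard to distinguish the case that $x$ is a $k$-backbone from the case that neither literal of $x$ has a $g(k)$-local derivation.*

*Proof.* For (1), apply Theorem 3 with the function $(r+1)g$.

For (2), apply it to the language of ternary clauses, which has unbounded width [13], with the function $k\mapsto g(2k)$. Take a new variable $x$. For each clause $c$, choose a literal $l_c\in c$ and a new variable $y_c$. Replace $c$ by $(c\setminus\{l_c\})\cup\{y_c\}$ and $\{\neg y_c,l_c,x\}$.

Setting $x$ and all $y_c$ to true satisfies the new formula, so $\neg x$ is not derivable. An unsatisfiable subset of size $k$ makes $x$ a $2k$-backbone. Conversely, substituting $x=0$ and $y_c=l_c$ turns a $g(2k)$-local derivation of $x$ into a $g(2k)$-local refutation of the original formula. ∎

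## 5 Iterative Local Backbones

Theorem 1 preserves refutations, but it need not preserve each individual deletion. We now classify single deletions, beginning with values.

Call a list *definable* if it is $D$ or the projection of the solution set of an instance over $\Gamma$ to one variable. A *pattern* is an instance with definable lists. To *simplify* a pattern is to apply one or more of the following operations:

- remove a constraint;
- *split* a variable, by replacing some but not all of its occurrences with a new variable that has the same list.

A pattern is *prime* if it is not full but all its simplifications are. Every pattern that is not full is prime or has a prime simplification. The treewidth of a pattern is that of its *primal graph*, which joins variables that share a constraint.

**Theorem 4.** *Value-Deletion$[\Gamma]$ is polynomial-time solvable if the prime patterns over $\Gamma$ have bounded treewidth. Otherwise it is W[1]-hard.*

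*Proof.* Suppose the treewidth is at most $w$, and assume $k\le|I|$. We maintain definable lists $L$. We look for an instance $J$ of treewidth at most $w$ and size at most $k$, with a homomorphism $\pi$ to $I$, that is not full under the lists $L\circ\pi$. Its list-respecting solutions project at some variable $y$ to a proper subset of $L(\pi(y))$. We replace $L(\pi(y))$ by this subset. The new list is definable, and steps with $\pi(J)$ justify the deletions. When no such $J$ exists, every subset of $I$ of size at most $k$ is full, since otherwise it would yield a prime pattern of this kind.

The search is a dynamic program over tree decompositions. A state consists of a sequence of at most $w+1$ variables of $I$ and a relation on its positions. These record the image of a bag and the projection of the solutions to that bag. Transitions introduce or forget a position, reorder positions, add a constraint at cost one, or intersect two states on the same sequence while adding their costs. Unused variables do no harm because the lists are nonempty. There are polynomially many states, and only costs up to $k$ matter. So the least costs can be computed in polynomial time.

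Now suppose the treewidth is unbounded. Fix a defining instance for each definable list. Consider the prime patterns $(J,L)$ that have at least three constraints and are at least as large as all these instances. In each, choose $x$ and $a\in L(x)$ that extends to no solution. All lists are nonempty, since $L(x)$ is nonempty and any two constraints form a full pattern. Apply Fact 4 to the primal graphs with $x$ removed.

Given $F$ and $H$, find the corresponding pattern by search. Add to $H$ the class $V_x=\{x\}$, with $x$ adjacent to all other vertices. The vertices of $H$ become variables. For each $c\in J$, include a copy of $c$ on every choice of pairwise adjacent representatives of the classes $V_y$, $y\in\mathrm{Var}(c)$. We may assume that each $c$ has a copy. To every variable in $V_y$, attach a private instance defining $L(y)$. Put $k=|J|$.

If $H$ is a yes-instance, we first use the private instances to reduce the lists to $L$. A copy of $J$ then deletes $a$ from $x$.

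Otherwise, give each variable in $V_y$ the list $L(y)$. Give each private variable the projection of the solutions of its defining instance. Consider at most $k$ copies of constraints of $J$. If some constraint of $J$ is not represented, they are full, because solutions of a proper subset of $J$ pull back to them. If all are represented, each occurs exactly once. Since $H$ is a no-instance, some variable has then been split, and again they are full. Adding constraints from the private instances preserves fullness, as each of these meets the rest in one variable. The lists are therefore stable, and $a$ is never deleted. ∎

For majority languages, cycles account for every deletion. This extends the result on Krom formulas in [18] to all finite domains. The proof uses the standard Helly-type argument for majority operations; compare [11].

**Theorem 5.** *Let $\Gamma$ have a majority polymorphism $f$. Then Tuple-Deletion$[\Gamma]$ is polynomial-time solvable. If $r\le3$, then so is Value-Deletion$[\Gamma]$.*

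*Proof.* Run the procedure of Theorem 2 for the given $k$, on $I$ or on $I^*$. In the latter case $f$ acts coordinatewise. Suppose it ends with nonempty lists $L$. Let $J$ be a subset of $I$ of size at most $k$, or the dual of such a subset. It suffices to show that $J$ is full.

The lists are stable under the simple cycle steps of $J$, and by Lemma 1 under all its cycle steps. They are also closed under $f$. Indeed, the lists $f(L(x),L(x),L(x))$ are stable under the steps of the procedure, and $L$ is the largest stable family.

Call a list-respecting assignment $\alpha$ on a set $X$ *coherent* if every walk in $J$ from $x\in X$ to $y\in X$ carries $\alpha(x)$ to $\alpha(y)$. Any single listed value is coherent. We show how to extend a coherent $\alpha$ to a further variable $z$.

For a walk $p$ from $x\in X$ to $z$, let $S_p$ be the set of values to which $p$ carries $\alpha(x)$. Any two of these sets meet, because one walk followed by the reverse of the other joins variables of $X$. Moreover, if two of $a_1,a_2,a_3\in L(z)$ lie in $S_p$, then so does $f(a_1,a_2,a_3)$. To see this, note that by stability under arc steps, $p$ carries some value to the third, and apply $f$ along the walk.

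It follows by induction that all the sets $S_p$ have a common value. Given three or more of them, choose $a_i$ in all but possibly the $i$-th, for $i=1,2,3$, and take $f(a_1,a_2,a_3)$. Assigning a common value to $z$ preserves coherence. If there are no such walks, any listed value will do.

We obtain a coherent assignment to all of $\mathrm{Var}(J)$. On any one or two variables of a constraint, it agrees with a tuple of that constraint. A relation preserved by a majority operation is determined by these projections [3]. The assignment therefore satisfies $J$. ∎

The converse holds for tuple deletion once two trivial relations are present. Both are preserved by every operation, so adding them does not change the polymorphisms.

**Theorem 6.** *Suppose that $\Gamma$ contains $E$ and the relation $D^{3|D|^2}$, and has no majority polymorphism. Then Tuple-Deletion$[\Gamma]$ is W[1]-hard, even on satisfiable instances.*

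*Proof.* Let $W$ be the instance on the variable set $D^3$ that applies each $R\in\Gamma$ to the columns of every three members of $R$. Its solutions are the ternary polymorphisms. The majority identities prescribe values for at most $3|D|^2$ variables, and these prescriptions cannot all be met. Take a minimal infeasible set of them, $z_1=t_1,\dots,z_m=t_m$.

The $i$-th projection meets all prescriptions except those whose minority entry is in position $i$. Hence $m\ge3$. By minimality, for each $i\le m$ there is a solution $\alpha_i$ of $W$ that meets all $m$ prescriptions except the $i$-th.

Given $(H,\kappa)$, we may assume $\kappa^2\ge|W|$. Combine $W$ with $\Lambda$ by identifying $p_\kappa=z_1$ and $q_\kappa=z_2$. Add a constraint $c^\circ$ that allows all assignments to $(p_0,q_0,z_3,\dots,z_m)$. We ask whether its tuple $t=(t_1,\dots,t_m)$ can be deleted.

Every solution of $W$ extends to a *uniform* solution, in which all $p$-variables are equal and all $q$-variables are equal. So the instance is satisfiable. Let $L(c)$ consist of the restrictions of uniform solutions to $c$. For $c\in\Lambda$, this list contains $(t_1,t_1,t_2,t_2)$, by $\alpha_3$. Let $W'\subseteq W$ be a smallest set whose lists are respected by no assignment with $\bar z=t$. Put $k=\kappa^2+|W'|+1$. We claim that $t$ can be deleted if and only if $H$ has a multicolored clique.

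($\Leftarrow$) Steps with $W$ reduce the lists of its constraints to $L$. A linking set of size $\kappa^2$, together with $W'$ and $c^\circ$, then deletes $t$.

($\Rightarrow$) Suppose there is no clique. Add $t$ to $L(c^\circ)$. We show that the resulting lists are stable, for which only $t$ needs checking. Let $c^\circ\in J$ and $|J|\le k$.

If $J\cap\Lambda$ is linking, Lemma 3 gives $|J\cap W|<|W'|$. So some assignment with $\bar z=t$ respects the lists on $J\cap W$. Give all $p$-variables the value $t_1$ and all $q$-variables the value $t_2$.

Otherwise, say $J$ does not connect $p_0$ to $p_\kappa$. Take the uniform solution given by $\alpha_1$, and change the component of $p_0$ to $t_1$. The case of the $q$-variables is symmetric. In each case we obtain a list-respecting solution of $J$ that extends $t$. ∎

## 6 Conclusions

Unless FPT = W[1], the order of an iterative tuple refutation can be computed efficiently exactly for the languages of bounded width. The same holds for value refutations up to arity three. On the tractable side, iteration helps because it allows arbitrary steps to be replaced by cycles, which are found by shortest-path computations. On the other side, the order has no fixed-parameter approximation, and implied clauses of bounded size do not change this.

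Two questions remain open. We do not know whether the criterion in Theorem 4 is decidable. Also, the parameter in Theorem 3 grows very quickly, so the reduction does not give sharp lower bounds on running time.

## References

1. M. Alekhnovich, A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM J. Comput.* 38, 2008.
2. A. Atserias, P. Kolaitis, M. Vardi. Constraint propagation as a proof system. *CP* 2004.
3. K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
4. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
5. L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. *Israel J. Math.* 223, 2018.
6. E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM* 48, 2001.
7. C. Berkholz. Lower bounds for existential pebble games and k-consistency tests. *Log. Methods Comput. Sci.* 9, 2013.
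8. A. Bhattacharyya et al. Parameterized intractability of Even Set and Shortest Vector Problem. *J. ACM* 68, 2021.
9. B. Bogaerts, E. Gamba, T. Guns. A framework for step-wise explaining how to solve constraint satisfaction problems. *Artif. Intell.* 300, 2021.
10. A. Coja-Oghlan, U. Feige, M. Krivelevich, D. Reichman. Contagious sets in expanders. *SODA* 2015.
11. V. Dalmau, A. Krokhin. Majority constraints have bounded pathwidth duality. *European J. Combin.* 29, 2008.
12. Z. Dvir, S. Lovett. Subspace evasive sets. *STOC* 2012.
13. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
14. M. Fellows, D. Hermelin, F. Rosamond, S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.* 410, 2009.
15. M. Fellows, S. Szeider, G. Wrightson. On finding short resolution refutations and small unsatisfiable subsets. *Theoret. Comput. Sci.* 351, 2006.
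16. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
17. M. Gyssens. On the complexity of join dependencies. *ACM Trans. Database Syst.* 11, 1986.
18. R. de Haan, I. Kanj, S. Szeider. Local backbones. *SAT* 2013; corrected version arXiv:1304.5479.
19. R. de Haan, I. Kanj, S. Szeider. On the parameterized complexity of finding small unsatisfiable subsets of CNF formulas and CSP instances. *ACM Trans. Comput. Log.* 18, 2017.
20. S. Hirahara, B. Lin, Y. Liu, K. Ogitsuka. Deterministic parameterized inapproximability of the shortest vector and minimum distance problems. arXiv:2611.26273, 2026.
21. M. Kozik. Weak consistency notions for all the CSPs of bounded width. *LICS* 2016; arXiv:1605.00565.
22. B. Larose, L. Zádori. Bounded width problems and algebras. *Algebra Universalis* 56, 2007.
23. B. Lin. The parameterized complexity of the k-biclique problem. *J. ACM* 65, 2018.
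24. D. Zhuk. Strong subalgebras and the constraint satisfaction problem. *J. Mult.-Valued Logic Soft Comput.* 36, 2021; arXiv:2005.00593.
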